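# InMuon: Variance-Reduced Muon in Almost the Memory of the Weights Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The LiMuon optimizer combines a small optimizer state with an $O(\epsilon^{-3})$ sample complexity, but its guarantee requires every momentum matrix to be almost exactly of low rank. We remove this requirement and determine the leading term of the memory that is needed. We propose an in-place Muon (InMuon) optimizer, which stores one gradient estimate and recovers its other control variates from short checksums and fresh samples. Under generalized smoothness, for any fixed $c>0$ and large $m\times n$ weight matrices, it finds an $\epsilon$-nuclear-norm stationary point with $O(\epsilon^{-3})$ samples and $(1+c)\,mn\log_2(L_0\Delta/\epsilon^2)$ bits in total, weights included. With one more logarithmic factor in samples, the excess falls to $O(\log\log(1/\epsilon))$ bits per parameter. We prove that the leading term, including its constant, is necessary even with unlimited exact gradients. InMuon uses $O(\log\min(m,n))$ Newton–Schulz steps and needs no assumption on the polar approximation error.

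## 1 Introduction

Optimizer state takes a large share of the memory used to train large models. Muon [1] keeps one dense momentum per weight matrix and orthogonalizes it with Newton–Schulz steps. It reaches an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples [2, 3]. Recursive variance reduction [4, 5] lowers this to $O(\epsilon^{-3})$ with a dense state [6, 7], and the exponent 3 is optimal under mean-squared smoothness [8].

Several works shrink the state. PMRC [9] and DRAM [10] keep a rank-$\hat r$ momentum and converge on general objectives with $O(\epsilon^{-4})$ samples. Other works quantize the state or the weights [11, 12, 13].

The closest work is LiMuon, by Huang, Luo and Chen [14]. Its main theorems (Theorems 4.13 and 4.23) give $O(\epsilon^{-3})$ samples with a rank-$\hat r$ state under generalized smoothness. They assume that truncating each momentum to rank $\hat r$ has relative error $O(\epsilon^2)$. For small $\epsilon$, this fails as soon as the first stochastic gradient has rank above $\hat r$ (see Section 2). The Newton–Schulz version also pays a factor $\chi^3$, where $1-1/\chi$ is the worst polar approximation error along the run.

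**Table 1.** Dependence on $\epsilon$. The last two rows are in the regime of Remark 4.7, and $S^*=mn\log_2(L_0\Delta/\epsilon^2)$.

| Algorithm | Samples | Memory | Low-rank condition |
|---|---|---|---|
| Muon [2, 3] | $O(\epsilon^{-4})$ | weights and dense state | no |
| Variance-reduced Muon [6, 7] | $O(\epsilon^{-3})$ | weights and dense state | no |
| PMRC, DRAM [9, 10] | $O(\epsilon^{-4})$ | weights and rank-$\hat r$ state | no |
| LiMuon [14] | $O(\chi^3\epsilon^{-3})$ | weights and rank-$\hat r$ state | yes |
| **InMuon** | $O(\epsilon^{-3})$ | $(1+c)S^*$ bits in total | **no** |
| **InMuon** | $O(\epsilon^{-3}\log\frac1\epsilon)$ | $S^*+O(mn\log\log\frac1\epsilon)$ bits in total | **no** |

The contributions of this paper are the following.

1. We give an optimizer that has the sample complexity of LiMuon, including its dependence on dimension, without the low-rank condition and without $\chi$ (Theorem 4.4).
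2. We bound its entire memory in bits, counting weights, earlier iterates and minibatch accumulators. The excess over $S^*$ can be made an arbitrarily small fraction of $S^*$.
3. We show that every algorithm needs $(1-o(1))S^*$ bits (Theorem 4.6).

The construction uses known tools: the SPIDER recursion [4], the nested reference points of SNVRG [15], coding with side information [16, 17], and confidence boosting [18]. Storing points as low-precision offsets appears in [11], and quantization combined with a low-rank decomposition appears in [13]. The new step is to discard the nested gradient estimates and later recover them *exactly* from fresh samples, so that rounding errors do not accumulate. We also let the iterate and the gradient estimate share one bit budget.

## Notation

We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. By transposing, assume $m\le n$, and put $r=m$ and $d=mn$. Thus $\|Z\|_F\le\|Z\|_*\le\sqrt r\|Z\|_F$. The matrix $[Z]_h$ is $Z$ with each entry rounded to the nearest multiple of $h$. For a block $I$ of columns, $Z_I$ is the corresponding submatrix and $d_I$ is its number of entries. In the theorems and proofs, $O(\cdot)$ hides absolute constants only.

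## 2 Preliminaries

We consider
$$\min_{W\in\mathbb R^{m\times n}}F(W)=\mathbb E_{\xi}[f(W;\xi)].$$
The starting point is $W_0=0$. By translation, this covers any starting point that can be regenerated, for example from a seed.

LiMuon steps along the orthogonalization of $M_t$ and sets
$$M_{t+1}=\nabla f(W_{t+1};\xi_{t+1})+(1-\beta)\big(\hat M_t-\nabla f(W_t;\xi_{t+1})\big),$$
where $\hat M_t$ is a low-rank approximation of $M_t$. Let $\tau$ bound the relative Frobenius norm of the part of $M_t$ beyond rank $\hat r$, for all $t$. The low-memory theorems of [14] require $\tau\le\beta/(3\sqrt r(1-\beta))$, with $\beta$ of order $T^{-2/3}$ for $T$ iterations. The matrix $M_0=\nabla f(W_0;\xi_0)$ does not depend on $T$, so letting $T\to\infty$ forces $\operatorname{rank}M_0\le\hat r$.

A count of real numbers is too weak a memory measure, because one real can encode many. We use the bit model of [19]. An algorithm with **$S$ bits of memory** repeats the following round:

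1. It computes at most two query points from its memory.
2. It receives $\nabla f(\cdot;\xi)$ at those points for one fresh sample $\xi$.
3. It overwrites its memory with at most $S$ bits.

It may use randomness, and its output is computed from its final memory. Samples are never revisited. Scratch space within a round is not charged, just as [14] does not charge for forming the dense $M_t$.

## 3 The InMuon Optimizer

InMuon keeps anchors $A_0,\dots,A_\ell$ at decreasing distances from the iterate $X=A_\ell$. An estimate $V_k$ of $\nabla F(A_k)$ is obtained by adding a rounded gradient difference to $V_{k-1}$. Only $M=V_\ell$ is stored in full. When $V_{k-1}$ is needed again, a fresh estimate of the same difference determines it approximately, and a checksum then determines it exactly.

### 3.1 Parameters

Let $L_0,L_1,\kappa,\sigma,\Delta$ be the constants of Assumptions 4.1–4.3, and let $\delta\in(0,1)$. Define
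$$H=L_1+\frac{\kappa L_0}{\sigma}+\frac{\epsilon}{\Delta},\qquad \Theta=\frac{L_0\Delta}{\epsilon^2},\qquad w=10+\Big\lceil\log_2\Big(d+\Theta+\frac\sigma\epsilon+\frac1\delta\Big)\Big\rceil .$$
Let $P$ be the power of two in $[w^7,2w^7)$, and put $q=P^2$ and $Q=4qw^2$. Let $R$ be the least power of two that is at least $\max\{5Q,\,512L_0/(H\epsilon)\}$. Set
$$u=\frac1{10HR},\qquad J=\Big\lceil\frac{80H\Delta}{\epsilon}\Big\rceil,\qquad D_k=\max\{1,\,R/P^{2^k+1}\},$$
and let $\ell$ be the first index with $D_\ell=1$.

The columns are split into $B\le\min\{n,w\}$ blocks whose sizes differ by at most one. Each epoch has a smoothness estimate $\Lambda$, which fixes
$$g=\Lambda u,\qquad h=\frac{g}{w\sqrt{rd}},\qquad a=\frac{wg}{\sqrt r},\qquad b=\frac{g}{3w^2\sqrt r}.$$

### 3.2 Subroutines

**Orthogonalization.** $\mathrm{NS}(M)$ starts from $O=M/\|M\|_F$ and applies $O\leftarrow(3O-OO^\top O)/2$ for $\lceil\log_{6/5}(3r)\rceil$ steps.

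**Rounding.** $\mathrm{Round}(W,\alpha)$ returns a point of the grid $\mathcal G(\alpha)=\frac{\alpha}{4\sqrt n}\mathbb Z^{m\times n}$ within spectral distance $\alpha$ of $W$. It repeats unbiased random rounding of the entries until this holds.

**Estimation.** A target $Y$ is either $\nabla F(A)$ or $\nabla F(A')-\nabla F(A)$. One sample gives an unbiased estimate of $Y$, whose Frobenius variance is at most a specified $v^2$. The following routines act on one block $I$.

- $\mathrm{Mean}(N)$ averages $N$ fresh estimates of $Y_I$. Each is first rounded, randomly and without bias, to multiples of $v/\sqrt d$.
- $\mathrm{Robust}(\alpha)$ uses $N=\lceil144v^2/\alpha^2\rceil$ and $\nu=Cw$, for a large absolute integer $C$. It draws a candidate $\mathrm{Mean}(N)$, and accepts it if more than half of $\nu$ further such means lie within Frobenius distance $2\alpha/3$ of it. It tries at most $\nu$ candidates, and returns the last one if none is accepted.
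- $\mathrm{Guard}(N)$ computes $Z=\mathrm{Mean}(N)$ and $Z^\circ=\mathrm{Robust}(a)$. It returns $Z$ if $\|Z-Z^\circ\|_F\le2a$, and $Z^\circ$ otherwise.

They are called in three ways.

| Call | Target | $v$ | Routine |
|---|---|---|---|
| $\mathrm{Start}(A)$ | $\nabla F(A)$ | $\sigma\Lambda/L_0$ | $\mathrm{Guard}(\lceil rv^2/g^2\rceil)$ |
| $\mathrm{Move}(A,A')$ | $\nabla F(A')-\nabla F(A)$ | $6\kappa gD_0$ | $\mathrm{Guard}(\lceil qrv^2/g^2\rceil)$ |
| $\mathrm{Link}_k(A,A')$ | $\nabla F(A')-\nabla F(A)$ | $6\kappa gD_{k-1}$ | $\mathrm{Robust}(b)$ |

**Checksums.** Fix a prime $p\in(22Rwd,44Rwd]$. Suppose that a block $V/h$ has integer entries $z_1,\dots,z_{d_I}$. Then $\mathrm{Check}(V)$ consists of the residues $z_x\bmod3$ and the power sums
$$\textstyle\sum_x x^yz_x \bmod p,\qquad 0\le y<2\lfloor d_I/w\rfloor .$$
It takes $O(d_I)$ bits. The matching routine $\mathrm{Decode}$ is described in Lemma A.4.

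### 3.3 Algorithm

**Algorithm 1: InMuon**

1. Set $X=0$, $\Lambda=L_0$, and $M_I=[\mathrm{Start}(0)]_h$ for each block $I$.
2. Draw $(j^*,t^*)$ uniformly from $\{1,\dots,J\}\times\{0,\dots,R-1\}$.
3. For epochs $j=1,\dots,J$:
   - Let $\Lambda$ be the least number $2^kL_0$, $k\in\mathbb N$, that is at least $3(L_0+H\|M\|_*)$.
   - Erase $M$, set $t=0$, and run the *opening* $\mathrm{Refresh}(X,0)$.
   - While $t<R$ and $\|M\|_*\ge8g$:
     - Let $s$ be the largest power of two that is at most $\min\{\|M\|_*/(8g),\,D_0\}$.
     - If $j=j^*$ and $t^*<t+s$, output $X$ and stop.
     - Set $X'=\mathrm{Round}(X-su\,\mathrm{NS}(M),\ su/8)$.
     - Let $i$ be the least index with $\lfloor(t+s)/D_i\rfloor>\lfloor t/D_i\rfloor$.
     - Run $\mathrm{Refresh}(X',i)$, then set $X=X'$ and $t=t+s$.
   - If $j=j^*$, output $X$ and stop.

**Algorithm 2: $\mathrm{Refresh}(X',i)$**

1. Set $A'_k=A_k$ for $k<i$, $A'_k=\mathrm{Round}(X',D_ku)$ for $i\le k<\ell$, and $A'_\ell=X'$.
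2. For each block $I$ in turn:
   - Unless opening, set $V=M_I$, and for $k=\ell$ down to $\max(i,1)$ set
$$V\leftarrow\mathrm{Decode}\big(V-\mathrm{Link}_k(A_{k-1},A_k),\ C_{k-1,I}\big).$$
   - If $i=0$, compute
$$U=\begin{cases}[\mathrm{Start}(A'_0)]_{h/q}&\text{when opening,}\\ V+\rho_I+[\mathrm{Move}(A_0,A'_0)]_{h/q}&\text{otherwise,}\end{cases}$$
   then set $V=[U]_h$ and store the remainder $\rho_I=U-V$.
   - For $k=\max(i,1),\dots,\ell$, store $C_{k-1,I}=\mathrm{Check}(V)$ and set
$$V\leftarrow V+[\mathrm{Link}_k(A'_{k-1},A'_k)]_h .$$
   - Overwrite $M_I$ with $V$.
3. Replace the anchors $A_k$ by $A'_k$.

If decoding returns no answer, or the bit budget (2) below would be exceeded, the algorithm outputs $0$.

## 4 Convergence Analysis

All proofs are in the Appendix. We use three assumptions.

**Assumption 4.1 (Bounded variance).** The noise $N(W;\xi)=\nabla f(W;\xi)-\nabla F(W)$ has mean zero and $\mathbb E\|N(W;\xi)\|_F^2\le\sigma^2$, where $\sigma>0$.

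**Assumption 4.2 (Generalized smoothness).** There are $L_0>0$, $L_1\ge0$ and $\kappa\in[r^{-1/2},1]$ such that, whenever $L_1\|W-W'\|_{op}\le1$,
$$\|\nabla F(W)-\nabla F(W')\|_*\le(L_0+L_1\|\nabla F(W)\|_*)\|W-W'\|_{op},$$
$$\big(\mathbb E\|N(W;\xi)-N(W';\xi)\|_F^2\big)^{1/2}\le\kappa(L_0+L_1\|\nabla F(W)\|_*)\|W-W'\|_{op}.$$

**Assumption 4.3.** $F(0)-\inf F\le\Delta$, where $\Delta>0$.

The nuclear-norm assumptions of [14] imply Assumption 4.2 with $\kappa=1$. Their Frobenius-norm assumptions imply it with constants $(rL_0,rL_1)$ and $\kappa=r^{-1/2}$. In both cases it holds for all pairs $W,W'$.

### 4.1 Sample Complexity and Memory of InMuon

**Theorem 4.4.** Let Assumptions 4.1–4.3 hold, let $H\epsilon\le L_0$, and let $1\le B\le\min\{n,w\}$. Algorithm 1 uses at most
$$O\!\left(B\Big[\frac{r\sigma\Delta(\kappa L_0+\sigma L_1)}{\epsilon^3}+\frac{r\sigma^2}{\epsilon^2}\Big]\Big[1+\frac{w^{32}H^2\epsilon^2}{L_0^2}\Big]\right)\tag{1}$$
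samples, and at most
$$mn\left[\log_2\frac{L_0\Delta}{\epsilon^2}+O\Big(\frac wB+\log w\Big)\right]\tag{2}$$
bits of memory. There is an event $\mathcal E$ of probability at least $1-\delta$ such that its output $\hat W$ satisfies
$$\mathbb E\big[\|\nabla F(\hat W)\|_*\mathbf 1_{\mathcal E}\big]\le\epsilon .$$
If Assumption 4.2 holds for all pairs, as in [14], then $\delta=1/(209\Theta^2)$ gives $\mathbb E\|\nabla F(\hat W)\|_*\le2\epsilon$.

**Remark 4.5.** The last bracket in (1) tends to 1 as $\epsilon\to0$. For constant $B$, the complexity is therefore $O(\epsilon^{-3})$ with no logarithmic factor. Tuning Theorem 4.23 of [14], and granting both its low-rank condition and $\chi=O(1)$, gives
$$O\big((r\sigma L_0\Delta+r^{3/2}\sigma^2L_1\Delta+r^{3/2}\sigma^3)\,\epsilon^{-3}\big).$$
Bound (1) matches the first term and improves the other two. In the Frobenius setting, it matches the leading term $r^{3/2}\sigma L_0\Delta\epsilon^{-3}$ of their Theorem 4.13.

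### 4.2 Lower Bound on Memory

**Theorem 4.6.** Suppose that an algorithm with $S$ bits of memory outputs $\hat W$ with $\|\nabla F(\hat W)\|_*\le\epsilon$, with probability at least $1/2$, on every noiseless problem satisfying Assumptions 4.2 and 4.3 with $L_1=0$. Then, however many queries it makes,
$$S\ge mn\left[\log_2\frac{L_0\Delta}{\epsilon^2}-\log_2(16+8\log_2r)\right]-1 .$$

**Remark 4.7.** By Markov's inequality, Theorem 4.4 with accuracy $\epsilon/4$ and $\delta=1/4$ meets this success criterion. Fix $L_0,L_1,\sigma,\Delta$, and let $\epsilon\to0$ with $n\ge\log(1/\epsilon)$ and with $mn$ and $1/\delta$ at most polynomial in $1/\epsilon$. Then $w=O(\log(1/\epsilon))$, and two cases follow.

- For constant $B$, InMuon uses $1+O(1/B)+o(1)$ times the least possible memory.
- For $B=\min\{n,w\}$, it is within $O(\log\log(1/\epsilon))$ bits per parameter of the least possible memory, at a logarithmic cost in samples.

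All of this memory fits in one $m\times n$ array whose entries have the bit length in (2). The excess over the minimum can still be larger than $(m+n)\hat r$ words when $\hat r$ is very small. For such $\hat r$, however, the guarantee of [14] covers only problems whose momenta are nearly of that rank.

## 5 Conclusion

A Muon-type method can attain the $O(\epsilon^{-3})$ rate on general problems in almost the memory needed to write down its answer. The result is asymptotic: the constants and the logarithmic power in (1) are large, and no experiments are reported. It remains open whether the factor $B$ in (1) and the term $\log w$ in (2) are necessary.

## Appendix A. Useful Lemmas

The condition $H\epsilon\le L_0$ and the definitions give
$$1\le\frac{H\Delta}\epsilon\le\Theta,\qquad 1\le\frac{L_0}{H\epsilon}\le\Theta,\qquad \frac{\epsilon}{L_0u}=O\Big(1+\frac{w^{16}H\epsilon}{L_0}\Big)\le w^{O(1)}.\tag{3}$$
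They also give $\log_2R\le7w$ and $1\le\ell\le\log_2w$, so $\ell+2\le w$.

The first lemma is a known type of estimate; compare [3, Lemma 2.6].

**Lemma A.1.** For $M\ne0$, the matrix $O=\mathrm{NS}(M)$ satisfies $\|O\|_{op}\le1$ and $\langle M,O\rangle\ge\|M\|_*/2$.

*Proof.* Each step applies $\phi(x)=x(3-x^2)/2$ to the singular values. On $[0,1]$ we have $x\le\phi(x)\le1$, and $\phi(x)\ge6x/5$ for $x\le3/4$. Hence every singular value of $M$ that is at least $\|M\|_F/(4r)$ is mapped into $[3/4,1]$. The other singular values sum to at most $\|M\|_*/4$. So $\langle M,O\rangle\ge\frac9{16}\|M\|_*$. ∎

**Lemma A.2.** Each attempt in $\mathrm{Round}(W,\alpha)$ succeeds with probability at least $1/2$.

*Proof.* The error $E$ has independent centered entries, each in an interval of length $\alpha/(4\sqrt n)$. For unit vectors $x,y$, Hoeffding's inequality gives $\Pr(x^\top Ey>\alpha/2)\le\exp(-8n)$. The two unit spheres have $1/4$-nets of size at most $9^n$, and $\|E\|_{op}$ is at most twice the maximum of $x^\top Ey$ over these nets. Finally, $9^{2n}\exp(-8n)<1/2$. ∎

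**Lemma A.3.** Suppose that $v^2$ is a valid variance bound.

(a) $\mathrm{Mean}(N)$ is unbiased, and its variances over all blocks sum to at most $2v^2/N$.

(b) $\mathrm{Robust}(\alpha)$ uses $O(w^2(1+v^2/\alpha^2))$ samples and two accumulators. Its Frobenius error exceeds $\alpha$ with probability at most $\nu\exp(-\nu/4)+8^{-\nu}$.

(c) If $\|Z^\circ-Y_I\|_F\le a$, the output $\tilde Z$ of Guard satisfies
$$\|\tilde Z-Y_I\|_F\le3a,\qquad \|\tilde Z-Z\|_F\le2\|Z-Y_I\|_F^2/a .$$

*Proof.* (a) Rounding adds variance at most $v^2/(4d)$ per entry.

(b) By Chebyshev's inequality, each mean has error at most $\alpha/3$ with probability at least $7/8$. A candidate with error at most $\alpha/3$ therefore passes each comparison with probability at least $7/8$. A candidate with error above $\alpha$ passes with probability at most $1/8$. By Hoeffding's inequality, either kind is misjudged with probability at most $\exp(-\nu/4)$. All $\nu$ candidates have error above $\alpha/3$ with probability at most $8^{-\nu}$.

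(c) The first bound is the triangle inequality. If $\tilde Z\ne Z$, then $\|Z-Y_I\|_F>a$. In that case $\|\tilde Z-Z\|_F\le2\|Z-Y_I\|_F\le2\|Z-Y_I\|_F^2/a$. ∎

**Lemma A.4 (Exact recovery).** Let the block $V/h$ have integer entries of magnitude below $p/2$. Let $V^+=V+[Z]_h$ and $\|Z-Z'\|_F\le2b$. Then $V$ is determined by $V^+-Z'$ and $\mathrm{Check}(V)$.

*Proof.* Decode first rounds each entry of $(V^+-Z')/h$ to the nearest integer with the stored residue modulo 3. Where $|Z-Z'|<h$, that entry is at distance less than $3/2$ from the entry of $V/h$, so the result is correct. Since $d_I\ge d/(2B)\ge d/(2w)$, the number of other entries is at most
$$\frac{4b^2}{h^2}=\frac{4d}{9w^2}\le\frac{d_I}{w}.$$

Put $k=\lfloor d_I/w\rfloor$. Decode next finds a vector over $\mathbb F_p$ that has the stored power sums and differs from this first guess in at most $k$ places. This is Reed–Solomon syndrome decoding. The vector $V/h$ qualifies. The difference of two such vectors has at most $2k$ nonzero entries and $2k$ vanishing power sums, so it is zero by the Vandermonde determinant. Taking representatives in $(-p/2,p/2)$ gives $V/h$. ∎

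**Lemma A.5 (Coding).** Let $Z\in\mathbb Z^{m\times n}$ and $1\le\lambda\le2^{O(w)}$.

(a) If $\|Z\|_F\le\lambda\sqrt d$, then $Z$ can be stored in $d(\log_2\lambda+O(1))$ bits.

(b) If $\|Z\|_*\le\lambda\sqrt{rd}$, then $Z$ can be stored in $d(\log_2\lambda+O(\log w))$ bits.

(c) Given $X$, a point $A\in\mathcal G(\alpha)$ with $\|A-X\|_{op}\le\lambda\alpha$ can be stored in $d(\log_2\lambda+O(1))$ bits.

*Proof.* (a) For each entry, store its sign, its $\lceil\log_2\lambda\rceil$ lowest bits, and the remaining quotient in unary. The quotients sum to at most $\sum|Z_{xy}|/\lambda\le d$.

(b) Let $k=\lfloor r/w\rfloor$, and let $Z_k$ be the best rank-$k$ approximation of $Z$. Then
$$\|Z-Z_k\|_F^2\le\|Z\|_*^2/(k+1)\le\lambda^2wd .$$
Store two factors of $Z_k$ with $O(w)$ bits per entry, accurately enough that their product changes by at most $1/2$ per entry. This takes $O(k(m+n)w)=O(d)$ bits. Round the product to integers and subtract it from $Z$. The residual has Frobenius norm at most $2\lambda\sqrt{wd}$, so (a) applies.

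(c) Subtract from $A$ the grid point nearest to $X$. In grid units, the result has Frobenius norm at most $(4\lambda+1/2)\sqrt d$, so (a) applies. ∎

## Appendix B. Convergence Analysis of InMuon

We first analyze a **corrected run**. It runs all $J$ epochs and has no memory limit. Whenever a Robust call misses its tolerance, its result is replaced by the exact target. Appendix B.4 transfers the conclusions to the actual run.

Put $\Gamma(W)=L_0+H\|\nabla F(W)\|_*$. For $\|W-W'\|_{op}\le1/H$, Assumption 4.2 gives $\Gamma(W')\le2\Gamma(W)$. Integrating along the segment also gives
$$F(W')\le F(W)+\langle\nabla F(W),W'-W\rangle+\tfrac12\Gamma(W)\|W'-W\|_{op}^2 .\tag{4}$$

Let $G_0=\|\nabla F(0)\|_*$. Apply (4) to a step of length $G_0/\Gamma(0)$ against the polar factor of $\nabla F(0)$. This gives $G_0^2\le2\Delta(L_0+HG_0)$, and hence
$$G_0\le2H\Delta+\sqrt{2L_0\Delta}\le4\epsilon\Theta.\tag{5}$$

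### B.1 Estimation Error

Let $U,V_0,\dots,V_\ell=M$ denote the full matrices formed by the latest values computed for each block at each level. Let $\zeta$ be the largest value of $\|M-\nabla F(A_\ell)\|_*$ after any completed refresh in an epoch.

**Lemma B.1.** In every epoch of the corrected run, the following hold.

(a) Each iterate or anchor $W$ lies within spectral distance $1/(2H)$ of the first iterate, and $\Gamma(W)\le\Lambda\le16\Gamma(W)$. All variance bounds $v^2$ are valid.

(b) Every decoding is correct. After each refresh, $\|V_k-\nabla F(A_k)\|_*\le Qg$ for all $k$.

(c) Conditionally on the history before the epoch, $\mathbb E\zeta\le6g$.

*Proof.* **Distances.** A step has spectral length at most $9su/8\le2su$, and the clock $t$ stays below $R+D_0\le2R$. Each anchor is within $D_0u\le Ru$ of an iterate. So all these points are within $5Ru=1/(2H)$ of the first iterate.

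The $D_k$ are decreasing powers of two, so $A_k$ is renewed exactly when $\lfloor t/D_k\rfloor$ increases. The clock has therefore advanced by less than $D_k$ since $A_k$ was created, and
$$\|A_k-X\|_{op}\le3D_ku.\tag{6}$$
It follows that the two points of a $\mathrm{Link}_k$ call are within $6D_{k-1}u$ of each other. Those of a Move call are within $3D_0u+2su+D_0u\le6D_0u$. There are at most $R/D_0=q$ Move calls per block.

**The value of $\Lambda$.** We use induction on epochs. Just before $\Lambda$ is updated, we have
$$\Lambda\le16\Gamma(X),\qquad\|M-\nabla F(X)\|_*\le Q\Lambda u .$$
For the first epoch, this holds because $\Lambda=L_0$ and Lemma A.3(c) bounds the error by $3Bwg+g\le Qg$. For later epochs, it follows from (a) and (b) for the preceding epoch.

Since $R\ge5Q$, we get $H\|M-\nabla F(X)\|_*\le\Gamma(X)/3$. The new $\Lambda$ thus lies in $[2\Gamma(X),8\Gamma(X)]$. Within the epoch, $\Gamma$ stays within a factor 2 of $\Gamma(X)$. This proves the bounds on $\Lambda$. The variance bounds now follow from Assumptions 4.1 and 4.2 and the distances above.

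**Decoding and pathwise error.** We use induction on refreshes. If all decodings so far were correct, then $U-\nabla F(A_0)$ telescopes into the errors of the Start and Move calls and their roundings. Each $V_k-V_{k-1}$ consists of one rounded Link result per block. In particular, errors of discarded links do not remain in $M$.

Rounding a matrix to spacing $h$ costs at most $\sqrt{rd}\,h/2=g/(2w)$ in nuclear norm. The contributions to $\|V_k-\nabla F(A_k)\|_*$ are as follows.

- The at most $q+1$ roundings to spacing $h/q$ contribute at most $g/w$ in total.
- Rounding $U$ to $V_0$ contributes at most $g/(2w)$.
- Each current link contributes at most $B\sqrt r\,b+g/(2w)\le g/w$.
- The Guard errors contribute at most $(q+1)B\cdot3\sqrt r\,a\le3(q+1)w^2g$.

The first three items total at most $(\ell+2)g/w\le g$, so all four total at most $Qg$.

Also, $\|\nabla F(A_k)\|_*\le\Lambda/H=10Rg$. The entries of $V_k/h$ therefore have magnitude at most $11Rwd<p/2$. In the next refresh, the old and the fresh Link results are both within $b$ of the same target. Lemma A.4 then recovers $V_{\ell-1},V_{\ell-2},\dots$ exactly, block by block. This proves (b).

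**Expected error.** Consider the errors $Z-Y_I$ of the plain means in the Guard calls of the epoch, padded with zeros to size $m\times n$. In order of execution they form a martingale difference sequence. By Lemma A.3(a), their second moments sum to at most
$$\frac{2g^2}r+q\cdot\frac{2g^2}{qr}=\frac{4g^2}r .$$
By Doob's $L^2$ inequality, the expected maximum nuclear norm of their partial sums is at most $4g$. By Lemma A.3(c), the replacements made by Guard add at most $\sqrt r\cdot8g^2/(ra)=8g/w\le g$ in expectation. The first three items above add at most $g$. This proves (c). ∎

By (a) and $J\le81H\Delta/\epsilon$, every iterate satisfies
$$\|X\|_{op}\le J/(2H)\le41\Delta/\epsilon.\tag{7}$$
This uses only the step lengths, so it holds in the actual run too.

### B.2 Stationarity

**Lemma B.2.** The point selected by $(j^*,t^*)$ in the corrected run satisfies $\mathbb E\|\nabla F(\hat W)\|_*\le\epsilon$.

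*Proof.* Consider a step from $X$ to $X'$. Lemma A.1 and the rounding tolerance give $\langle M,X'-X\rangle\le-\frac38su\|M\|_*$. Since $sg\le\|M\|_*/8$, we also have $\frac\Lambda2(9su/8)^2\le\frac18su\|M\|_*$. So (4) yields
$$F(X')-F(X)\le-\tfrac14su\|M\|_*+\tfrac98su\zeta .$$
Using $\|\nabla F(X)\|_*\le\|M\|_*+\zeta$, we obtain
$$s\|\nabla F(X)\|_*\le\tfrac4u\big(F(X)-F(X')\big)+\tfrac{11}2s\zeta.\tag{8}$$

Let $\bar G_j$ be the average, over $t^*\in\{0,\dots,R-1\}$, of the nuclear gradient norm at the point selected in epoch $j$. An iterate that takes a step of size $s$ is selected by at most $s$ values of $t^*$. Any remaining values select a last iterate with $\|M\|_*<8g$, whose gradient norm is at most $8g+\zeta$.

Let $F_j$ be the objective value at the start of epoch $j$, and let $F_{J+1}$ be the final value. Summing (8) and using $\sum s\le2R$ gives
$$\bar G_j\le40H(F_j-F_{j+1})+12\zeta+8g .$$
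By Lemma B.1(c), the last two terms have expectation at most $80\,\mathbb Eg$. By Lemma B.1(a), $g\le16u(L_0+H\bar G_j)$. The choice of $R$ then gives
$$80g\le\frac{128}R\Big(\frac{L_0}H+\bar G_j\Big)\le\frac\epsilon4+\frac{\bar G_j}4 .$$
All expectations are finite by (7). Averaging over $j$, we conclude that
$$\frac34\cdot\frac1J\sum_{j=1}^J\mathbb E\bar G_j\le\frac{40H\Delta}J+\frac\epsilon4\le\frac{3\epsilon}4 .\qquad∎$$

### B.3 Samples and Memory

**Lemma B.3.** Every run uses at most (1) samples.

*Proof.* Put $K^2=r\sigma^2/(L_0u)^2$. Since $H\ge\kappa L_0/\sigma$, we have $K^2\ge r\kappa^2R^2\ge R^2$. We count samples per block and per epoch, using Lemma A.3(b).

The Start call costs $O(K^2+w^2)=O(K^2)$. The Move calls cost
$$O\big(q(qr\kappa^2D_0^2+w^2)\big)=O(r\kappa^2R^2+qw^2)=O(K^2).$$

A $\mathrm{Link}_k$ call costs $O(w^6r\kappa^2D_{k-1}^2)$. It is made once at the opening and twice whenever $\lfloor t/D_k\rfloor$ increases, hence $O(R/D_k)$ times. For $1\le k\le\ell$,
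$$\frac{RD_{k-1}^2}{D_k}\le\frac{R^2P^{2^k+1}}{P^{2^k+2}}=\frac{R^2}P .$$
All Link calls together therefore cost $O(\ell w^6r\kappa^2R^2/P)=O(K^2)$.

The total, including initialization, is $O(BJK^2)$. Substituting (3) and the definition of $H$ gives (1). ∎

**Lemma B.4.** At all times in the corrected run, the iterates, the anchors, $M$, the checksums and the remainders fit in $d(\log_2\Theta+O(\log w))$ bits.

*Proof.* The idea is that a large gradient estimate needs more bits, but it occurs only when the iterate lies on a correspondingly coarse grid.

**Size of $M$.** At a step of size $s$ we have $\|M\|_*\le2Qsg$. Indeed, if $s<D_0$, then $\|M\|_*<16sg$. If $s=D_0$, then $\|M\|_*\le10Rg+Qg=10qsg+Qg$. Consequently
$$\|\nabla F(X')\|_*\le2Qsg+Qg+2sg\le4Qsg .$$
While $X'$ remains the iterate, $g$ stays within a factor 16 of its present value, by Lemma B.1(a). So every later estimate $M'$ of $\nabla F(X')$ satisfies, in terms of the value of $g$ then in force,
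$$\|M'\|_*\le65Qsg.\tag{9}$$
In particular, the next step has size at most $9Qs$.

**The newest iterate and $M$.** Suppose that a step has been taken. Let $X'$ be the newest iterate and $s$ the size of the step that produced it. During a refresh, the stored matrix consists of some column blocks of the new estimate and the remaining blocks of the old one, or zeros when opening. Its nuclear norm is thus always at most $67Qsg$. Lemma A.5(b) applies to $M/h$ with
$$\lambda_1=67Qws .$$
Also, $X'\in\mathcal G(su/8)$. By (7), Lemma A.5(a) applies to $X'$, in grid units, with
$$\lambda_2=\frac{1312\,\Delta}{\epsilon su}\ge1 .$$
The factor $s$ cancels in the product, and (3) gives $\lambda_1\lambda_2\le w^{O(1)}\Theta$. So $X'$ and $M$ together take $d(\log_2\Theta+O(\log w))$ bits.

Before the first step, the iterate is $0$ and needs no storage. In that case (3), (5) and $g\ge L_0u$ let us apply Lemma A.5(b) to $M/h$ with $\lambda=w^{O(1)}\Theta$.

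**The remaining objects.** During a step of size $s$, the previous iterate $X$ is within $2su$ of $X'$. It is either $0$ or, by (9), was produced by a step of size at least $s/(9Q)$. The grids are nested, so Lemma A.5(c) stores it in $O(d\log Q)=O(d\log w)$ bits.

By (6) and Lemma A.5(c), each old or new anchor takes $O(d)$ bits, given $X$ or $X'$. The checksums take $O(d)$ bits per level, and $\ell\le\log_2w$. Each entry of $\rho$ has at most $q+1$ possible values. These objects total $O(d\log w)$ bits. ∎

### B.4 Proof of Theorem 4.4

Let $\mathcal E$ be the event that, in the corrected run, no Robust call needs correction and every sample has noise of Frobenius norm at most $2^{C'w}v$. Here $C'$ is a large absolute constant.

There are $O(JR\ell B)=2^{O(w)}$ Robust calls and $2^{O(w)}$ samples. Choose $C$ and then $C'$ large enough. Lemma A.3(b), Chebyshev's inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta$.

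Every target satisfies $\|Y\|_F\le2^{O(w)}v$. For differences, $\|Y\|_*\le v/\kappa$. For Start calls within an epoch, $\|Y\|_*\le\Lambda/H\le v/\kappa$. For the initial call, use (5) and $\epsilon\le\sigma/\kappa$.

On $\mathcal E$, the accumulators therefore hold integers of $O(w)$ bits. The working blocks $U$ and $V$ do too, in grid units. Only $O(1)$ such blocks exist at a time, each with at most $2d/B$ entries. They take $O(dw/B)$ bits. This also covers the $O(w)$ bits for the counters, the step sizes and the exponent of $\Lambda$, which is at most $J+O(w)$.

Together with Lemma B.4, this shows that the budget (2) is never exceeded on $\mathcal E$. The actual and corrected runs thus have the same output on $\mathcal E$, and Lemma B.2 gives $\mathbb E[\|\nabla F(\hat W)\|_*\mathbf 1_{\mathcal E}]\le\epsilon$. Off $\mathcal E$, the algorithm enforces (2) by stopping. Lemma B.3 gives (1).

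Finally, suppose that Assumption 4.2 holds for all pairs. By (5), $\Gamma(0)\le5L_0\Theta$. By (7), every possible output satisfies
$$\|\nabla F(\hat W)\|_*\le4\epsilon\Theta+5L_0\Theta\cdot41\Delta/\epsilon\le209\,\epsilon\Theta^2 .$$
With $\delta=1/(209\Theta^2)$, the complement of $\mathcal E$ contributes at most $\epsilon$ to the expectation. ∎

## Appendix C. Proof of Theorem 4.6

The proof is a volume argument. Let $\alpha=2+\log_2r$ and $\alpha'=\alpha/(\alpha-1)$, and write $\|\cdot\|_\alpha$ for the Schatten norm. Since $r^{1/\alpha}\le2$,
$$\|\cdot\|_\alpha\le2\|\cdot\|_{op},\qquad\|\cdot\|_{\alpha'}\le\|\cdot\|_*\le2\|\cdot\|_{\alpha'} .$$
We use the following result of Ball, Carlen and Lieb [20]: for $1<\alpha'\le2$, the function $\frac12\|\cdot\|_{\alpha'}^2$ is $(\alpha'-1)$-strongly convex with respect to $\|\cdot\|_{\alpha'}$.

Put $c=L_0/(4\alpha)$. For $\|Z\|_\alpha\le\Delta/(2\epsilon)$, define
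$$F_Z(W)=\max_{\|G\|_{\alpha'}\le2\epsilon}\Big\{\langle G,W-Z\rangle-\frac{\|G\|_{\alpha'}^2}{2c}\Big\}.$$
Then $F_Z\ge0$ and $F_Z(0)\le\Delta$. The function $F_Z$ is a translate of the conjugate of a strongly convex function. Its gradient is therefore the maximizer, and is $c(\alpha-1)$-Lipschitz from $\|\cdot\|_\alpha$ to $\|\cdot\|_{\alpha'}$. So it is $L_0$-Lipschitz from $\|\cdot\|_{op}$ to $\|\cdot\|_*$, and $F_Z$ belongs to the stated class.

Maximizing first over the direction of $G$ and then over its norm gives
$$\|\nabla F_Z(W)\|_{\alpha'}=\min\{c\|W-Z\|_\alpha,\,2\epsilon\}.$$
Hence $\|\nabla F_Z(W)\|_*\le\epsilon$ implies $\|W-Z\|_\alpha\le4\alpha\epsilon/L_0$.

Draw $Z$ uniformly from its ball, and fix all of the algorithm's randomness. The algorithm then has at most $2^S$ possible outputs. Each output succeeds on at most a fraction
$$\left(\frac{4\alpha\epsilon/L_0}{\Delta/(2\epsilon)}\right)^d=\left(\frac{8\alpha}\Theta\right)^d$$
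of the ball. Averaging over the randomness gives $1/2\le2^S(8\alpha/\Theta)^d$, which is the claim. ∎
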